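# Tight Bounds on Goal Dimension for Reward-Agnostic Hierarchical Reinforcement Learning in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the goal space of a goal-conditioned hierarchy can be when one representation must serve all bounded rewards. We use the framework of Nachum, Gu, Lee and Levine (2019), with finite MDPs, Euclidean-type distances, and a lower level that exactly maximizes their objective over a finite class of policies. Suppose each goal selects one action and there are $N$ state-action pairs. We show that the best $d$-dimensional representation has worst-case sub-optimality
$$\Theta\Big(\min\Big\{\frac1{1-\gamma},\ \frac{\log N}{d\,(1-\gamma)^2}\Big\}\Big),$$
provided $\gamma\ge1/2$ and $N$ exceeds a fixed polynomial in $d$. The lower bound holds for every representation, prior and tie-breaking rule. It is attained without any representation learning, by random features drawn from a skewed stable law. Both bounds extend to goals lasting $c$ steps, when $\gamma^c\ge1/2$ and the representation can read the step number. We also give an example in which logarithmic dimension suffices, but dimension linear in the number of states is needed if the entropy term is dropped from the low-level objective, if the lower level may optimize over randomized policies, or if near-optimality is to be certified by the representation loss of Nachum et al.

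## 1 Introduction

In a goal-conditioned hierarchy, the higher level acts on the environment only by naming points of a goal space $\mathbb R^d$. A representation places states in this space, and the lower level turns each named point into a behavior. Behaviors that no point produces are lost to the agent.

Nachum et al. (2019) gave a way to bound the resulting loss of return. They add a prior term and an entropy term to the usual goal-reaching objective. They then prove that the hierarchy is near-optimal, for all rewards at once, whenever an energy-based model built from the representation predicts the dynamics in KL divergence. This guarantee is conditional. It does not say in which dimensions the condition can be met, or whether another way of choosing the representation could do better.

We determine, up to constants, the best worst-case guarantee that any method can offer for finite MDPs and finite low-level policy classes, when the environment is polynomially larger than $d$. Our main result is a lower bound. We construct environments with at most $N$ state-action pairs in which every $d$-dimensional representation loses order $\log N/(d(1-\gamma)^2)$, until this reaches the trivial order $1/(1-\gamma)$.

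The lower bound is tight in $d$, $N$ and the horizon simultaneously, and the representation that attains it depends on neither the dynamics nor the reward. The reason is the entropy term. Averaging independent, maximally skewed 1-stable variables under a distribution shifts their law by exactly minus its entropy. The entropy term cancels this shift, so concentrated and diffuse behaviors compete on equal terms.

An example shows that this effect is large. At fixed accuracy and discount, the entropy term can reduce the necessary dimension from $\Omega(|S|)$ to $O(\log|S|)$. On the same example the KL condition says nothing below dimension $\Omega(|S|)$. Thus the low-level objective of Nachum et al. can work in exponentially fewer dimensions than their representation objective can certify.

## 2 Framework

An *environment* consists of finite sets $S$ and $A$, a transition kernel, and a finite class $\Pi$ of $c$-step policies. Rewards are functions $R:S\to[-1,1]$, and the return is $\sum_{t\ge0}\gamma^tR(s_t)$ with $0<\gamma<1$. Logarithms are natural, and $H$ denotes Shannon entropy.

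Every $c$ steps the higher level issues a goal $g\in\mathbb R^d$. From the current state $s$, the lower level then runs a policy
$$\Psi(s,g)\in\arg\max_{\pi\in\Pi}\ \sum_{k=1}^c\lambda_k\,\mathbb E_{P_\pi(s_k|s)}\big[-D(f(k,s_k),g)+\log\rho(s_k)-\log P_\pi(s_k|s)\big].\tag{1}$$
Here $f:[c]\times S\to\mathbb R^d$ is the representation and $\rho$ is a positive prior on $S$. The weights are $\lambda_k=(1-\gamma)\gamma^{k-1}$ for $k<c$ and $\lambda_c=\gamma^{c-1}$, and they sum to one. Throughout, $D(x,y)$ is one of three functions of $r=\|x-y\|_2$: the square $r^2/2$, the distance $r$, or the Huber function, equal to $r^2/2$ for $r\le1$ and $r-1/2$ otherwise.

Up to normalization, (1) is the objective of Nachum et al., except that $f$ may read the step number $k$. This changes nothing when $c=1$, and it only strengthens our lower bound. Our upper bound uses it when $c>1$.

The *behavior* of $\pi$ at $s$ is the distribution $q(k,s')=\lambda_kP_\pi(s_k=s'|s)$ on $\Omega=[c]\times S$. Let $\mathcal Q_s$ be the set of behaviors available at $s$. The *size* of the environment is $\sum_s|\mathcal Q_s|$, which is at most $|S||\Pi|$. By the chain rule for entropy, (1) selects a maximizer over $q\in\mathcal Q_s$ of
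$$\langle h_g,q\rangle+H(q),\qquad\text{where}\quad h_g(k,s')=-D(f(k,s'),g)+\log\rho(s').\tag{2}$$

## 3 Sub-Optimality at a Given Goal Dimension

Let $V_R^*$ be the optimal value when any member of $\Pi$ may be chosen every $c$ steps. Let $V_R^\Psi$ be the optimal value when the choice must be made through $\Psi$. We measure a hierarchy by
$$\mathrm{SubOpt}(\Psi)=\sup_R\max_s\big(V_R^*(s)-V_R^\Psi(s)\big).$$
The higher level may depend on $R$, while $f$, $\rho$ and $\Psi$ may not. Trivially, $\mathrm{SubOpt}(\Psi)\le2\gamma/(1-\gamma)$.

The theorems of Nachum et al. bound this quantity, since their hypotheses do not involve the reward. For $c=1$, let $K_g\propto e^{h_g}$ be the distribution associated with a goal. Their Claim 2 gives
$$\max_{s,a}\inf_g D_{\rm KL}\big(P(\cdot|s,a)\,\|\,K_g\big)\le\frac{\epsilon^2}8\quad\Longrightarrow\quad\mathrm{SubOpt}(\Psi)\le\frac{2\gamma\epsilon}{(1-\gamma)^2}.\tag{3}$$

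To see how far any guarantee of this kind can go, we fix $\gamma$, $c$ and $D$ and define
$$\mathcal E(d,N)=\sup_{\text{environments of size}\ \le N}\ \ \inf_{f,\rho,\Psi}\ \mathrm{SubOpt}(\Psi).$$
The infimum runs over all $d$-dimensional representations, all priors, and all $\Psi$ satisfying (1). These may be chosen with full knowledge of the dynamics.

## 4 Goal Dimension Determines the Achievable Sub-Optimality

Below, $\kappa>0$ and $C_0$ are absolute constants. We have not tried to optimize constants.

### 4.1 Goals That Last One Step ($c=1$)

We first take $\Pi=A$, so that each goal selects one action.

**Theorem 1.** *Let $\gamma\ge1/2$, $d\ge1$ and $N\ge(C_0d)^6$. There is an environment with $|S||A|\le N$ in which every $d$-dimensional representation, every prior and every $\Psi$ satisfying (1) have*
$$\mathrm{SubOpt}(\Psi)\ge\kappa\min\Big\{\frac1{1-\gamma},\ \frac{\log N}{d(1-\gamma)^2}\Big\}.$$

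**Theorem 2.** *Let $d\ge3$ and $0<\delta<1$. For every environment and prior, the random representation of Section 5 has the following property with probability at least $1-\delta$: every $\Psi$ satisfying (1) has*
$$\mathrm{SubOpt}(\Psi)\le\frac{2^{25}\gamma}{(1-\gamma)^2}\cdot\frac{\log(3|S|^2|A|^2/\delta)}{d-2}.$$

Appendices A and B prove these theorems in the general form given below.

The three factors in Theorem 1 arise as follows. Each task has a safe set of $M\approx d$ states and one action that stays in this set. Every safe state has an unsafe twin. A counting argument shows that, for many tasks, every goal misranks a third of the pairs of twins.

The budget of $N$ state-action pairs lets us include enough variants of the safe action that one of them always exploits about $\log N$ misranked pairs. The agent therefore leaves the safe set at a rate of order at least $\log N/d$. Finally, the safe sets follow lines over a finite field, so any two barely meet. This makes returning slow, and the loss accumulates over two factors of the horizon.

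### 4.2 Goals That Last Several Steps ($c\ge1$)

The general lower bound holds even for a reward drawn at random from a list known in advance.

**Theorem 3.** *Let $\gamma^c\ge1/2$, $d\ge1$ and $N\ge(C_0cd)^6$. There are an environment of size at most $N$, with $\Pi=A^c$, and a finite list of rewards with the following property. For every $d$-dimensional $f$, every $\rho$ and every $\Psi$ satisfying (1), at least a tenth of the listed rewards $R$ have*
$$\max_s\big(V_R^*(s)-V_R^\Psi(s)\big)\ge\frac{\kappa}{1-\gamma}\min\Big\{1,\ \frac{\log N}{d(1-\gamma^c)}\Big\}.$$

**Theorem 4.** *Let $d\ge3$ and $0<\delta<1$. For every environment of size at most $N$ and every prior, the random representation of Section 5 has the following property with probability at least $1-\delta$: every $\Psi$ satisfying (1) has*
$$\mathrm{SubOpt}(\Psi)\le\frac{2^{25}\gamma}{(1-\gamma)(1-\gamma^c)}\cdot\frac{\log(3N^2/\delta)}{d-2}.$$

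Together with the trivial bound, these theorems determine the minimax rate.

**Corollary 5.** *If $\gamma^c\ge1/2$ and $N\ge(C_0cd)^6$, then, with absolute implied constants,*
$$\mathcal E(d,N)=\Theta\Big(\frac1{1-\gamma}\min\Big\{1,\ \frac{\log N}{d(1-\gamma^c)}\Big\}\Big).$$

For open-loop policies, Theorem 4 applies with $\log N=\log|S|+c\log|A|$. For the class of all deterministic closed-loop policies, $\log N$ can be linear in $|S|$, and the theorem may then give no compression.

If the state contains a counter of time modulo $c$, Theorem 4 also holds with a representation that does not read $k$ (see Appendix B.4). The environment of Theorem 3 contains such a counter. On environments with a counter, Corollary 5 therefore holds for the architecture of Nachum et al. without modification.

## 5 A Representation That Attains the Bound

### 5.1 Sampling the Features

There is a real random variable $X$, with a maximally skewed 1-stable law, such that
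$$\mathbb Ee^{tX}=t^t\qquad(t>0)\tag{4}$$
(Clifford and Cosma, 2013, Lemma 2.1). Put $m=d-2$ and draw independent copies $X^j_\omega$ for $j\in[m]$ and $\omega\in\Omega$. Write $\mathbf X_\omega=(X_\omega^1,\dots,X_\omega^m)$, and write $\rho(\omega)=\rho(s')$ for $\omega=(k,s')$.

For the squared distance, take $B$ large enough to make the square roots real and set
$$f(\omega)=\Big(\mathbf X_\omega,\ \sqrt{B+2\log\rho(\omega)-\|\mathbf X_\omega\|_2^2},\ 0\Big).$$
For the Euclidean and Huber distances, set $f(\omega)=(2\mathbf X_\omega,-2\log\rho(\omega),0)$.

### 5.2 Choosing the Goals

Give each distribution $q$ on $\Omega$ the $m$ scores
$$Y^j(q)=\langle X^j,q\rangle+H(q).$$
Let $\mathcal S_s\subseteq\mathcal Q_s$ be the set of behaviors that $\Psi(s,\cdot)$ produces. The higher level can maximize any average of the scores:

> **(G)** For every $s$ and every probability vector $w\in\mathbb R^m$, some member of $\mathcal S_s$ maximizes $\sum_jw_jY^j(q)$ over $q\in\mathcal Q_s$.

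For the squared distance, the goal $g=(w,0,0)$ gives $h_g(\omega)=\langle\mathbf X_\omega,w\rangle+\text{const}$, so (G) follows from (2).

For the other two distances, let $g$ be $\tau$ times the unit vector $\frac12(w,1,\sqrt{3-\|w\|_2^2})$. As $\tau\to\infty$, the function $h_g(\omega)$ converges to $\langle\mathbf X_\omega,w\rangle$ after a constant depending on $\tau$ is added. Since $\mathcal Q_s$ is finite, one behavior is selected for infinitely many integers $\tau$. That behavior maximizes the limiting objective, which proves (G).

By (G) and the minimax theorem, every behavior is matched or beaten on all $m$ scores by some mixture of the behaviors in $\mathcal S_s$. The main step is to show that such a mixture must nearly reproduce the behavior.

**Proposition 6.** *Let $\mathcal Q$ be a fixed finite set of distributions on a finite set $\Omega$, let $p\in\mathcal Q$, and let $\Lambda>0$. With probability at least $1-3|\mathcal Q|e^{-\Lambda}$, every distribution $\nu$ on $\mathcal Q$ with*
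$$\mathbb E_{q\sim\nu}Y^j(q)\ge Y^j(p)\quad\text{for all }j\in[m]\tag{5}$$
*satisfies $\|\mathbb E_{q\sim\nu}\,q-p\|_1\le2^{25}\Lambda/m$.*

For intuition, differentiating (4) gives $\mathbb E[e^{Y^j(p)}Y^j(q)]=1-D_{\rm KL}(q\|p)$ when $p$ has full support. With weights $w_j\propto e^{Y^j(p)}$, the lower level is thus asked, on average, to minimize its KL divergence to $p$. This does not require $K_g$ to be close to $p$. The proof in Appendix B controls all mixtures $\nu$ at once, which is why a single draw of the features serves every reward.

## 6 Related Work

The closest work is that of Nachum et al. (2019), whose low-level objective and notion of sub-optimality we use. The mixtures in Proposition 6 are a randomized version of their inverse goal model. Abel et al. (2020) bound the value lost by approximate options, and Lobel and Parr (2024) sharpen that bound through a tight simulation lemma. These results start from an assumed approximation error. Hyeon et al. (2026) study which information a goal representation must retain for action selection. To our knowledge, no earlier work gives matching bounds on the loss in terms of the goal dimension.

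A single representation for all rewards is also the aim of forward-backward models (Touati and Ollivier, 2021). Zheng et al. (2026) show that exact models of that kind need dimension at least $|S||A|$, and that lower rank causes errors in predicted values. Their argument concerns a matrix factorization. Our lower bound concerns the return of the best policy that the hierarchy can express. Chen et al. (2023) use random features for reward transfer, with an analysis based on regressing the reward on the features. Theorem 4 does not require the features to approximate the reward.

Several tools come from dimension reduction. Stable sketches are due to Indyk (2006). The fact that skewed 1-stable projections encode entropy as a location parameter is due to Clifford and Cosma (2013), who used it to estimate the entropy of a stream. Our exponentiated scores resemble the random Laplace features of Yang et al. (2014). Abdullah et al. (2016) reduce dimension for information divergences using nonlinear maps of distributions, whereas features enter (1) only through expectations. Strong dimension reduction in $\ell_1$ is impossible (Brinkman and Charikar, 2005), and Proposition 6 does not preserve distances. Its proof uses localization in the style of Bartlett et al. (2005).

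Counting sign patterns to obtain dimension lower bounds goes back to Alon et al. (1985). Related limits on embedding dimension are known for softmax models (Yang et al., 2018) and for retrieval (Weller et al., 2025; Bangachev et al., 2026). The new part of our lower bound is the construction that turns misranked pairs into a loss with the correct dependence on $d$, $N$ and the horizon.

## 7 A Separating Example

One small environment separates the objective (1) from the standard goal-reaching objective and from the certificate (3). It also shows that Theorem 2 cannot be extended to all randomized low-level policies.

**Theorem 7.** *Let $c=1$. For every sufficiently large $M$ there is an environment with $3M$ states and $M^2+1$ actions in which the following hold for every representation of dimension $d\le\kappa M$ and every prior.*

*(a) If the lower level maximizes $\mathbb E[-D(f(s'),g)]$ over actions, breaking ties uniformly at random, then $\mathrm{SubOpt}\ge\gamma/(4(1-\gamma))$.*

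*(b) If the lower level maximizes (1) over all distributions on $A$, then $\mathrm{SubOpt}\ge\gamma/(8(1-\gamma))$.*

*(c) Some pair $(s,a)$ has $D_{\rm KL}(P(\cdot|s,a)\|K_g)\ge(\log2)/3$ for every $g$. Hence (3) applies only with $\epsilon>1$, where it is weaker than the trivial bound.*

The proof is in Appendix C. Part (a) needs some tie-breaking convention, since a constant $f$ makes every action a maximizer.

In the same environment, objective (1) with $\Pi=A$ reaches sub-optimality $\epsilon/(1-\gamma)$, for any $\epsilon\in(0,1)$, in dimension $O(\log M/(\epsilon(1-\gamma)))$ by Theorem 2.

## 8 Conclusion

For finite MDPs and finite low-level policy classes, we have found the worst-case cost of a $d$-dimensional reward-agnostic goal space in the regime of Corollary 5. Knowledge of the dynamics improves this worst case by at most a constant factor over random features. The form of the low-level objective, by contrast, can change the necessary dimension exponentially.

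These results concern what a hierarchy can express under exact optimization. Our features are heavy-tailed, our constants are large, and we make no claim about the cost of training either level. Learned representations may also do much better in structured environments, or when the reward is known.

## A Proof of Theorem 3 (and of Theorem 1)

### A.1 Rankings that no representation fits

We use the following form of Warren's (1968) theorem (Goldberg and Jerrum, 1995). If $n\ge v$, then $n$ real polynomials of degree at most $k$ in $v$ variables realize at most $(8ekn/v)^v$ sign vectors in $\{-,0,+\}^n$.

**Lemma 8.** *There is an absolute integer $C_1\ge5$ with the following property. Let $L_1,\dots,L_J$ be $M$-element subsets of a finite set $Z$, not necessarily distinct, with $J\ge|Z|$ and $M\ge C_1d$. There are signs $x_{y,z}\in\{\pm1\}$, for $y\in[J]$ and $z\in L_y$, such that for all $f:Z\times\{\pm1\}\to\mathbb R^d$ and $b:Z\times\{\pm1\}\to\mathbb R$, at least $J/10$ indices $y$ are hard.*

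*Here $y$ is called hard if, for every $g\in\mathbb R^d$, the function $h_g=b-D(f(\cdot),g)$ satisfies*
$$h_g(z,x_{y,z})\le h_g(z,-x_{y,z})\tag{6}$$
*for at least $M/3$ elements $z\in L_y$.*

*Proof.* A choice of $f$, $b$ and goals $g_1,\dots,g_J$ has $2|Z|(d+1)+Jd\le5Jd$ real parameters. It defines a vector $\hat x\in\{\pm1\}^{JM}$, where $\hat x_{y,z}=1$ exactly when $h_{g_y}(z,1)>h_{g_y}(z,-1)$.

Each of our distances has the form $\psi(\|\cdot\|_2^2)$ with $\psi$ semialgebraic. By the Tarski-Seidenberg theorem, the truth of $\eta-\psi(\alpha)+\psi(\alpha')>0$ is determined by the signs of $k_0$ polynomials in $(\eta,\alpha,\alpha')$ of degree at most $k_0$, for an absolute constant $k_0$. Hence $\hat x$ is determined by the signs of $k_0JM$ polynomials of degree at most $2k_0$ in the parameters. The number of possible vectors $\hat x$ is therefore at most
$$\big(16ek_0^2M/(5d)\big)^{5Jd}.$$

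By Hoeffding's inequality, a uniformly random $x$ lies within Hamming distance $2JM/5$ of a given vector with probability at most $e^{-JM/50}$. If $C_1$ is large enough, the product of these two bounds is below one whenever $M/d\ge C_1$. Fix an $x$ at distance more than $2JM/5$ from every possible $\hat x$.

Now take any $f$ and $b$, and let $\theta$ be the fraction of hard indices. For each $y$ that is not hard, choose $g_y$ so that (6) holds for fewer than $M/3$ elements. Choose the other goals arbitrarily. Since $\hat x_{y,z}\ne x_{y,z}$ implies (6), we get $2/5\le\theta+(1-\theta)/3$. Thus $\theta\ge1/10$. ∎

### A.2 The environment

Set $C_0=2(C_1+3)$ and $t=\min\{d,\lfloor(\log_2N)/18\rfloor\}$. Since $N\ge16^6$, we have $t\ge1$. Let $M$ be the least multiple of $3t$ that is at least $C_1d$, so $M\le(C_1+3)d$. Choose a prime $\ell\in[M,2M]$ and a set $I\subseteq\mathbb F_\ell$ of size $M$. Partition $I$ into blocks of size $3t$. Let $\mathcal B$ consist of the empty set and all $t$-element subsets of single blocks.

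Put $Z=I\times\mathbb F_\ell$. For each of the $\ell^2\ge|Z|$ affine maps $y:\mathbb F_\ell\to\mathbb F_\ell$, let $L_y=\{(i,y(i)):i\in I\}$. Distinct maps give sets with at most one common point. Take signs from Lemma 8 and define the safe sets
$$T_y=\{(z,x_{y,z}):z\in L_y\}.$$

A state consists of a *location* in $(Z\times\{\pm1\})\cup\{\bot\}$ and a counter in $\{0,\dots,c-1\}$. Each step increases the counter by one modulo $c$. The location can change only on a step taken with counter $c-1$. The actions are the pairs $(y,B)$ with $B\in\mathcal B$, and on such a step they act as follows.

- If the current location is not in $T_y$, the new location is $\bot$.
- Otherwise, draw $i\in I$ uniformly and put $z=(i,y(i))$. If $i\notin B$, the new location is $(z,x_{y,z})$. If $i\in B$, it is $(z,\pm1)$ with a fair sign.

Any $c$ consecutive steps contain exactly one step on which the action matters. Hence $|\mathcal Q_s|\le|A|$, and the size is at most
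$$|S||A|\le c(2M\ell+1)\cdot\ell^2M8^t\le20cM^5N^{1/6}\le(C_0cd)^5N^{1/6}\le N.$$

The listed reward $R_y$ equals $1$ at locations in $T_y$ and $-1$ elsewhere. From a location in $T_y$, repeating $(y,\emptyset)$ earns the maximum possible return $1/(1-\gamma)$.

### A.3 The loss

Fix $f$, $\rho$ and $\Psi$, and start with counter $0$. Then every round of $c$ steps begins with counter $0$, and only the term $k=c$ of (1) depends on the policy. So $\Psi$ maximizes $\langle h_g,P\rangle+H(P)$ over the available laws $P$ of the next location, where $h_g$ is evaluated at step $c$ and counter $0$. By Lemma 8, at least a tenth of the maps $y$ are hard for these functions $h_g$. Fix a hard $y$.

*No goal selects $(y,\emptyset)$ at a location in $T_y$.* For any $g$, inequality (6) holds at a third or more of the points of $L_y$. Some block therefore contains a set $B$ of $t$ indices at which it holds. The objective of $(y,B)$ minus that of $(y,\emptyset)$ is
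$$\frac1M\sum_{z=(i,y(i)),\ i\in B}\Big(\frac{h_g(z,-x_{y,z})-h_g(z,x_{y,z})}2+\log2\Big)>0.$$
The inequality is strict, so tie-breaking is irrelevant.

Put $\varepsilon=t/(2M)\le1/6$. From $T_y$, an action $(y,B)$ with $B\ne\emptyset$ leaves $T_y$ with probability $\varepsilon$. From outside $T_y$, every action $(y,B)$ leads to $\bot$. From any location, an action $(y',B)$ with $y'\neq y$ lands in $T_y$ with probability at most $1/M$.

Whatever the goals, each round therefore leaves $T_y$ with probability at least $\varepsilon$ and re-enters it with probability at most $1/M\le2\varepsilon$. Start in $T_y$, and let $o_n$ be the probability of being outside $T_y$ at time $nc$. Then $o_0=0$ and $o_{n+1}\ge\varepsilon+(1-3\varepsilon)o_n$, so
$$o_n\ge\tfrac13\big(1-(1-3\varepsilon)^n\big).$$

With $\beta=\gamma^c\ge1/2$, the loss under $R_y$ is
$$\frac{2(1-\beta)}{1-\gamma}\sum_{n\ge0}\beta^no_n\ \ge\ \frac2{1-\gamma}\cdot\frac{\beta\varepsilon}{1-\beta+3\beta\varepsilon}\ \ge\ \frac1{4(1-\gamma)}\min\Big\{1,\frac\varepsilon{1-\beta}\Big\}.$$
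Finally, $\varepsilon\ge\min\{1,(\log N)/d\}/(36C_0)$. This proves Theorem 3. Since we bounded $|S||A|$ itself by $N$, taking $c=1$ proves Theorem 1. ∎

## B Proof of Theorem 4 (and of Theorem 2)

### B.1 Moments of the exponentiated scores

Let $X=(X_\omega)_{\omega\in\Omega}$ have independent coordinates satisfying (4), and fix a distribution $p$ on $\Omega$. For any distribution $q$ on $\Omega$, put
$$W_q=e^{\langle X,q\rangle+H(q)},\qquad\xi_q=W_q-W_p,\qquad\Delta_q=\sum_\omega\frac{(q_\omega-p_\omega)^2}{q_\omega+p_\omega},$$
with $0/0=0$. We have $\Delta_q\le2$, and Cauchy-Schwarz gives $\|q-p\|_1^2\le2\Delta_q$.

For $\alpha\in[0,1]$, let $J_\alpha=H(\alpha p+(1-\alpha)q)-\alpha H(p)-(1-\alpha)H(q)$. For $a,b\ge0$ with $k=a+b>0$, independence and (4) give
$$\mathbb E\,W_p^aW_q^b=k^ke^{-kJ_{a/k}}.\tag{7}$$
In particular, $\mathbb EW_q=1$ and $\mathbb E\xi_q=0$.

We also need the standard comparisons (see Topsøe, 2000)
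$$\Delta_q/4\le J_{1/2}\le\Delta_q/2,\qquad0\le J_\alpha\le\Delta_q.\tag{8}$$
To verify them, put $x_\omega=(p_\omega-q_\omega)/(p_\omega+q_\omega)$. Then
$$J_{1/2}=\sum_\omega\frac{p_\omega+q_\omega}4\sum_{n\ge1}\frac{x_\omega^{2n}}{n(2n-1)},$$
and the inner sum lies between $x_\omega^2$ and $2x_\omega^2$. Since $J_\alpha$ is nonnegative and concave in $\alpha$, we also have $J_\alpha\le2J_{1/2}$.

**Lemma 9.** *If a random variable $\zeta$ satisfies $|\zeta|\le|\xi_q|$, then for $0\le t\le1/16$,*
$$\mathbb Ee^{t\zeta}\le\exp\big(t\,\mathbb E\zeta+256t^2\Delta_q\big).$$

*Proof.* Let $k\ge2$ be even. Using (7), (8) and $\sum_a(-1)^a\binom ka=0$, we get
$$\mathbb E\xi_q^k=k^k\sum_{a=0}^k(-1)^a\binom ka\big(e^{-kJ_{a/k}}-1\big)\le k^k2^kk\Delta_q\le k!\,8^k\Delta_q.$$
The last step uses $k^k\le e^kk!$ and $k(2e)^k\le8^k$. Since $e^x\le1+x+2(\cosh x-1)$ for all real $x$,
$$\mathbb Ee^{t\zeta}\le1+t\,\mathbb E\zeta+2\Delta_q\sum_{k=2,4,\dots}(8t)^k\le1+t\,\mathbb E\zeta+256t^2\Delta_q.\qquad∎$$

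### B.2 Recovering total variation

For a finitely supported distribution $\nu$ over distributions $q$, write $q_\nu$, $\xi_\nu$ and $\Delta_\nu$ for the $\nu$-averages of $q$, $\xi_q$ and $\Delta_q$.

**Lemma 10.** *For every such $\nu$, we have $\|q_\nu-p\|_1\le3\,\mathbb E|\xi_\nu|+27\Delta_\nu$.*

*Proof.* Choose $u\in\{\pm1\}^\Omega$ with $\langle u,q_\nu-p\rangle=\|q_\nu-p\|_1$. We test against the variable
$$G=\exp\Big(i\sum_\omega u_\omega p_\omega X_\omega\Big),$$
which has modulus one. Identity (4) extends to complex $t$ with $\operatorname{Re}t\ge0$, using the principal logarithm, because both sides are analytic in the open half-plane and continuous on its closure.

For $\sigma=\pm1$ and $x\ge0$, define $F_\sigma(x)=(x+i\sigma)\log(x+i\sigma)-x\log x$. Then
$$\mathbb E[W_qG]=\exp\sum_{\omega:\,p_\omega>0}\big(p_\omega F_{u_\omega}(q_\omega/p_\omega)+iu_\omega p_\omega\log p_\omega\big).$$
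It follows that $|\mathbb E[W_pG]|=\sqrt2e^{-\pi/4}>1/2$, and that $\mathbb E[W_qG]=e^{z_q}\,\mathbb E[W_pG]$ with
$$z_q=\sum_{\omega:\,p_\omega>0}p_\omega\big(F_{u_\omega}(q_\omega/p_\omega)-F_{u_\omega}(1)\big).$$

We have $F_\sigma'(1)=\frac12\log2+i\sigma\pi/4$, which has modulus below one, and $|F_\sigma''(x)|\le\min\{1/x,1/x^2\}$. By Taylor's formula with integral remainder, $|F_\sigma(x)-F_\sigma(1)-F'_\sigma(1)(x-1)|$ is at most
$$x\log x-x+1\le(x-1)^2\quad\text{if }x\le1,\qquad x-1-\log x\le\frac{(x-1)^2}x\quad\text{if }x\ge1.$$
In both cases it is at most $2(x-1)^2/(x+1)$.

Now sum the linear terms $F'_{u_\omega}(1)(q_\omega-p_\omega)$ over all $\omega$. Their real parts cancel. Including a coordinate with $p_\omega=0$ introduces an error of at most $q_\omega$, which is its contribution to $\Delta_q$. Therefore
$$\Big|z_q-\frac{i\pi}4\langle u,q-p\rangle\Big|\le2\Delta_q,\qquad|z_q|^2\le\frac{\pi^2}4\Delta_q+8\Delta_q^2\le19\Delta_q.$$

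Since $|\mathbb E[W_qG]|\le1$, we have $|e^{z_q}|\le2$. Hence $|e^{z_q}-1-z_q|\le\frac12|z_q|^2\max\{1,|e^{z_q}|\}\le19\Delta_q$. Averaging over $\nu$ gives
$$\frac\pi4\|q_\nu-p\|_1\le\big|\mathbb E_{q\sim\nu}e^{z_q}-1\big|+21\Delta_\nu=\frac{|\mathbb E[\xi_\nu G]|}{|\mathbb E[W_pG]|}+21\Delta_\nu\le2\,\mathbb E|\xi_\nu|+21\Delta_\nu.\qquad∎$$

### B.3 Proof of Proposition 6

A superscript $j$ denotes evaluation at $X^j$. Put $r=2^{16}\Lambda/m$.

**Step 1: condition (5) implies $\Delta_\nu\le r$.** Let $\zeta_q=\sqrt{W_pW_q}-W_p$. Then $|\zeta_q|\le|\xi_q|$, and (7) and (8) give
$$\mathbb E\zeta_q=e^{-J_{1/2}}-1\le-\Delta_q/8.$$
Lemma 9 with $t=2^{-12}$ yields $\mathbb E\exp(t(\zeta_q+\Delta_q/16))\le1$. By Markov's inequality and a union bound, with probability at least $1-|\mathcal Q|e^{-\Lambda}$,
$$\sum_j\zeta_q^j+\frac{m\Delta_q}{16}\le2^{12}\Lambda\qquad\text{for all }q\in\mathcal Q.\tag{9}$$
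If $\nu$ satisfies (5), Jensen's inequality gives $\mathbb E_{q\sim\nu}\zeta_q^j\ge0$ and $\xi_\nu^j\ge0$ for every $j$. Averaging (9) over $\nu$ shows that $\Delta_\nu\le r$.

**Step 2: a uniform estimate over these mixtures.** Let $\mathcal V=\{\nu:\Delta_\nu\le r\}$, which is a nonrandom compact set. Put $\phi(x)=\max\{-x,0\}$ and
$$\Gamma=\sup_{\nu\in\mathcal V}\Big|\sum_j\big(\phi(\xi_\nu^j)-\mathbb E\phi(\xi_\nu)\big)\Big|.$$

Let $\sigma_1,\dots,\sigma_m$ be independent fair signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that
$$\mathbb E\,\Phi\Big(\tfrac12\sup_{a\in T}\Big|\sum_j\sigma_j\phi(a_j)\Big|\Big)\le\mathbb E\,\Phi\Big(\sup_{a\in T}\Big|\sum_j\sigma_ja_j\Big|\Big)$$
for bounded $T\subset\mathbb R^m$, convex increasing $\Phi:\mathbb R_+\to\mathbb R_+$, and 1-Lipschitz $\phi$ with $\phi(0)=0$. Symmetrization and contraction each cost a factor of two, so
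$$\mathbb Ee^{\Gamma/64}\le\mathbb E\exp\Big(\frac1{16}\sup_{\nu\in\mathcal V}\Big|\sum_j\sigma_j\xi_\nu^j\Big|\Big).$$

Both $\xi_\nu$ and $\Delta_\nu$ are linear in $\nu$, so the last exponent is at most
$$mr+\max_{q\in\mathcal Q,\ \pm}\Big(\pm\frac1{16}\sum_j\sigma_j\xi_q^j-m\Delta_q\Big).$$
Apply Lemma 9 with $t=1/16$ to $\xi_q$ multiplied by an independent fair sign. It shows that the exponential of each term in the maximum has expectation at most one. Thus $\mathbb Ee^{\Gamma/64}\le2|\mathcal Q|e^{mr}$. With probability at least $1-2|\mathcal Q|e^{-\Lambda}$, we therefore have
$$\Gamma\le64(mr+\Lambda)\le65mr.\tag{10}$$

**Step 3: conclusion.** Suppose (9) and (10) hold, and let $\nu$ satisfy (5). By Step 1, $\nu\in\mathcal V$ and $\phi(\xi_\nu^j)=0$ for all $j$. So (10) gives $\mathbb E\phi(\xi_\nu)\le65r$, where the expectation is over a fresh copy of $X$ with $\nu$ held fixed. Since $\mathbb E\xi_\nu=0$, we get $\mathbb E|\xi_\nu|\le130r$. Lemma 10 now gives
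$$\|q_\nu-p\|_1\le417r\le2^{25}\Lambda/m.\qquad∎$$

### B.4 From behaviors to values

Take $\Lambda=\log(3N^2/\delta)$ and $\eta=2^{25}\Lambda/m$. Apply Proposition 6 to every $s$ and every $p\in\mathcal Q_s$. The total failure probability is at most $3e^{-\Lambda}\sum_s|\mathcal Q_s|^2\le\delta$. Assume that no failure occurs, and let $\Psi$ satisfy (1).

For each $s$ and $p\in\mathcal Q_s$, property (G) gives
$$\min_w\max_{q\in\mathcal S_s}\sum_jw_j\big(Y^j(q)-Y^j(p)\big)\ge0.$$
By the minimax theorem for finite games, some $\nu$ supported on $\mathcal S_s$ satisfies (5). Hence every $p\in\mathcal Q_s$ is within $\ell_1$ distance $\eta$ of the convex hull of $\mathcal S_s$.

Now fix any reward $R$. Define $U:\Omega\to[-1,1]$ by $U(k,s')=R(s')$ for $k<c$ and $U(c,s')=(1-\gamma)V_R^*(s')$. Using behavior $q$ at $s$ and acting optimally afterwards has value
$$Q^*(s,q)=R(s)+\frac\gamma{1-\gamma}\langle U,q\rangle.$$
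Apply the preceding paragraph to an optimal $p$. It gives a behavior $q_s\in\mathcal S_s$ with $Q^*(s,q_s)\ge V_R^*(s)-\gamma\eta/(1-\gamma)$.

Let $V$ be the value of the higher-level policy that issues, at each $s$, a goal producing $q_s$. Its Bellman equation gives
$$\|V_R^*-V\|_\infty\le\frac{\gamma\eta}{1-\gamma}+\gamma^c\|V_R^*-V\|_\infty.$$
Since $V_R^\Psi\ge V$, rearranging proves Theorem 4. Theorem 2 is the case $c=1$, $N=|S||A|$. ∎

Suppose the state contains a counter of time modulo $c$. From any fixed $s$, the sets of states reachable at steps $1,\dots,c$ are then disjoint. Drawing one feature vector per state therefore gives independent features on all outcomes charged by $\mathcal Q_s$. The union bound needs no independence across $s$, so the same proof applies to a representation that does not read $k$.

## C Proof of Theorem 7

Apply Lemma 8 in dimension $\lfloor M/C_1\rfloor$, with $Z=[M]$, $J=M$ and $L_y=Z$ for all $y$. Smaller dimensions are covered by padding with zeros. Let $T_y=\{(z,x_{y,z}):z\in Z\}$, and let $\bar T_y$ be its complement in $Z\times\{\pm1\}$.

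The environment has $M$ initial states $y$ and $2M$ absorbing states $Z\times\{\pm1\}$. At $y$, the action $\star$ leads to the uniform distribution $p_y$ on $T_y$. For each $(z,z')\in Z^2$ there is also a *pair action*. It leads to $(z,x_{y,z})$ with probability $3/4$ and to $(z',-x_{y,z'})$ with probability $1/4$.

Given the representation, fix a hard $y$, taking $b=0$ for part (a) and $b=\log\rho$ for parts (b) and (c). Use the reward that is $1$ on $T_y$ and $-1$ elsewhere. At $y$, a next-state distribution $P$ loses $2\gamma P(\bar T_y)/(1-\gamma)$.

**An observation.** Suppose that $\star$ maximizes the expectation of a function $\psi$ among the actions at $y$. Let $a_+=\max_{T_y}\psi$ and $a_-=\max_{\bar T_y}\psi$. Comparison with the best pair action gives
$$0\le\frac1M\sum_{v\in T_y}\big(a_+-\psi(v)\big)\le\frac{a_+-a_-}4.$$
Hence one of two cases holds.

1. We have $a_+>a_-$. By Markov's inequality, at most $M/4$ points of $T_y$ then have $\psi\le a_-$.
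2. We have $a_+=a_-$. Then $\psi=a_-$ throughout $T_y$, and a pair action ties with $\star$.

**(a)** Suppose $\star$ is a maximizer for the goal $g$, and take $\psi=h_g$. Since $y$ is hard, at least $M/3$ points of $T_y$ have $\psi\le a_-$, so case 1 is impossible. Thus $\star$ is never the unique maximizer, and a pair action is chosen with probability at least $1/2$. This gives $P(\bar T_y)\ge1/8$ for every goal.

**(b)** Fix $g$, and let $P$ maximize $\langle h_g,P\rangle+H(P)$ over mixtures of the actions at $y$. Some mixture has full support on $Z\times\{\pm1\}$, and entropy has infinite slope at zero, so $P$ has full support there. Let $\theta$ be the total weight of the pair actions, so that $P(\bar T_y)=\theta/4$. It suffices to show that $\theta\ge1/4$, and we may assume $\theta<1$.

By first-order optimality, $P$ maximizes the expectation of the fixed function $\psi=h_g-\log P$ over mixtures. The action $\star$ has positive weight, so it also maximizes this expectation. In either case of the observation, at most $M/4$ points of $T_y$ have $\psi<a_-$.

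At least $M/3-M/4=M/12$ elements $z$ therefore satisfy both (6) and $\psi(z,x_{y,z})\ge\psi(z,-x_{y,z})$. For each of them,
$$P(z,-x_{y,z})\ge P(z,x_{y,z})\ge(1-\theta)/M.$$
Summing gives $\theta/4\ge(1-\theta)/12$, so $\theta\ge1/4$.

**(c)** For any $g$, put $k_z=K_g(z,1)+K_g(z,-1)$. Then
$$D_{\rm KL}(p_y\|K_g)=\frac1M\sum_z\log\frac1{Mk_z}+\frac1M\sum_z\log\frac{k_z}{K_g(z,x_{y,z})}.$$
The first sum is nonnegative by Jensen's inequality, because $\sum_zk_z\le1$. Every term of the second sum is nonnegative, and by (6) at least $M/3$ of them are at least $\log2$. So the divergence is at least $(\log2)/3$, which exceeds $1/8$. ∎
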